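\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Near-Optimal Dimensionality Reduction for the\\ Kullback-Leibler Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Histograms are often compared using the Kullback-Leibler divergence. Bhattacharya, Kar and Pal asked whether this measure admits dimensionality reduction. We answer their question by determining the trade-off between dimension and distortion. Consider $n$ histograms whose pairwise likelihood ratios are at most $R$. For every fixed $D>1$, the worst-case dimension of a probability simplex into which they embed with distortion $D$ is
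\[
K=\min\{n,\ R^{1/D}\ln n\},
\]
up to factors polynomial in $\log K$. For fixed $R$ this gives an analogue of the Johnson-Lindenstrauss Lemma: distortion $1+\epsilon$ is achievable in dimension $\log n\cdot(\epsilon^{-1}\log\log n)^{O(1)}$. The bound does not depend on the original dimension or on how close the histograms are to one another, and the divergences need not be rescaled. Our embedding sends histograms very close to the boundary of the simplex. We show that this is unavoidable: if the images must also have bounded likelihood ratios, then dimension linear in $n$ can be necessary.
\end{abstract}

\section{Introduction}

Documents, images and biological sequences are commonly stored as histograms with a very large number of bins. The cost of storing and comparing them grows with that number. For the Euclidean distance, the Johnson-Lindenstrauss Lemma \cite{jl} removes this difficulty: any $n$ points embed with distortion $1+\epsilon$ in $O(\epsilon^{-2}\log n)$ dimensions. One would like a similar statement for statistical distance measures, preferably one in which the reduced objects are again histograms compared by the same measure.

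Bhattacharya, Kar and Pal \cite{bkp} gave reductions for the Hellinger, Bhattacharyya and Mahalanobis measures. For the Kullback-Leibler divergence they showed that embeddings into metric spaces can incur arbitrarily large distortion. They left dimensionality reduction for this measure open, and considered it unlikely if the images have to lie on a probability simplex.

Later positive results for the simplex concern measures that are squared Hilbert distances. Kyng, Phillips and Venkatasubramanian \cite{kpv} treated the Hellinger distance on a central region. Abdullah, Kumar, McGregor, Vassilvitskii and Venkatasubramanian \cite{akmvv} obtained dimension $O(\epsilon^{-2}\log n)$ on the whole simplex for the Hellinger, Jensen-Shannon and symmetrized $\chi^2$ measures. This is the work closest to ours. When likelihood ratios are at most $R\ge2$, comparison with the Hellinger distance turns their result into an embedding of the Kullback-Leibler divergence with distortion $O(\log R)$. No method that passes through a symmetric measure can do better, since $KL(P,Q)/KL(Q,P)$ can be of order $\log R$. Hardness results are known in other models, namely streaming \cite{gim} and near neighbor search \cite{av}.

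\medskip\noindent
\textbf{Our Contributions}: Let $k(n,R,D)$ be the smallest dimension of a simplex into which any $n$ histograms with likelihood ratios at most $R$ embed with distortion $D$. Write $K=\min\{n,R^{1/D}\ln n\}$. Our main result, Theorem~\ref{main}, states that for an absolute constant $c$ and all $n\ge 8$, $R>1$ and $D>1$,
\begin{equation}\label{eq:main}
\frac{K}{c\ln^2(DK)}\ \le\ k(n,R,D)\ \le\ K\left(\frac{c\ln K}{\min\{1,D-1\}}\right)^{c}.
\end{equation}

Section~\ref{prelim} collects definitions and known tools. In Section~\ref{lower} we prove the lower bound. We also show there that the doubt expressed in \cite{bkp} is justified for embeddings that stay away from the boundary of the simplex.

In Section~\ref{technique} we develop the technique behind the upper bound. Near the boundary, one bin can imitate any nonnegative rank-one matrix with zero diagonal. It therefore suffices to approximate the matrix of divergences, with small relative error in every entry, by a matrix of small nonnegative rank. We prove a general theorem that builds such an approximation from random estimators, each of which works at a single distance scale.

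In Section~\ref{embedding} we construct these estimators for the Kullback-Leibler divergence and complete the proof of (\ref{eq:main}). We also deduce the trade-off for the constrained histograms of \cite{bkp}. Section~\ref{conclude} lists what remains open.

\section{Preliminaries}\label{prelim}

A $d$-dimensional histogram is a probability vector $P=(p_1,\dots,p_d)$. We write
\[
\phi(p,q)=p\ln\frac pq-p+q,\qquad KL(P,Q)=\sum_i\phi(p_i,q_i).
\]
Histograms with finite divergences in both directions have a common support, so we assume throughout that all entries are positive. The function $\phi$ is homogeneous of degree one and satisfies the elementary bounds
\begin{equation}\label{eq:phi}
\phi(p,q)\ge(\sqrt p-\sqrt q)^2,\qquad
\frac{(p-q)^2}{2\max\{p,q\}}\le\phi(p,q)\le\frac{(p-q)^2}{2\min\{p,q\}}.
\end{equation}
Moreover $\phi(p,q)\le\phi(q,p)$ when $p\le q$. We write $x_+=\max\{x,0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute in all proofs.

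\begin{definition}[$D$-embedding]
A map $P\mapsto P'$ from a set of histograms to the $k$-dimensional histograms is a \emph{$D$-embedding in dimension $k$} if there is a scale factor $s>0$ such that $s\,KL(P,Q)\le KL(P',Q')\le Ds\,KL(P,Q)$ for all ordered pairs $P,Q$ of the set.
\end{definition}

\begin{definition}[Bounded and constrained sets]
A set of histograms is \emph{$R$-bounded} if $p_i\le Rq_i$ for all its members $P,Q$ and all $i$. It is \emph{$\beta$-constrained} \cite{bkp} if all entries are at least $\beta$. We let $k(n,R,D)$ be the least $k$ such that every $R$-bounded set of at most $n$ histograms has a $D$-embedding in dimension at most $k$.
\end{definition}

A $\beta$-constrained set is $(1/\beta)$-bounded. Besides the inequalities of Chernoff and Bernstein, we use three known results.

\begin{lemma}[Local Lemma \cite{as}]\label{lll}
Consider finitely many events, each of probability at most $p$ and each determined by some members of a family of independent variables. Suppose every event shares variables with at most $\Delta$ events, itself included. If $ep\Delta\le1$, then with positive probability none of the events occurs.
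\end{lemma}

\begin{lemma}[{\cite[Lemma 4.4]{mpx}}]\label{shift}
If independent exponential variables of mean $\mu$ are added to finitely many fixed numbers, then the two largest sums are within $t$ of each other with probability at most $t/\mu$.
\end{lemma}

\begin{lemma}[Mecke's formula {\cite[Theorem 4.1]{lp}}]\label{mecke}
For a Poisson process $\Xi$ with finite intensity measure $\nu$, we have $\E\sum_{e\in\Xi}f(e,\Xi)=\int\E f(e,\Xi+\{e\})\,d\nu(e)$ whenever either side converges absolutely. Here $\Xi+\{e\}$ is $\Xi$ with the point $e$ added.
\end{lemma}

\section{Lower Bounds on the Dimension}\label{lower}

\subsection{The Rank Technique}

We compare the number of instances with the number of essentially different low-rank matrices. Counting arguments of this kind appear in \cite{afr,mat}. The connection with rank comes from the identity $KL(P,Q)=\sum_ip_i\ln p_i-\sum_ip_i\ln q_i$.

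\begin{observation}\label{rank}
A matrix of divergences between $k$-dimensional histograms has rank at most $k+1$.
\end{observation}

\begin{lemma}\label{count}
Let $B\ge1$. There is a family of at most $(17\kappa B)^{2\kappa N}$ matrices such that every $N\times N$ matrix of rank at most $\kappa$ with entries in $[0,B]$ is entrywise within $1/4$ of a member of the family.
\end{lemma}
\begin{proof}
Among the columns, choose a basis of the column space of maximum volume. By Cramer's rule every column has coefficients in $[-1,1]$ in this basis. So the matrix equals $UV$ with $U\in[0,B]^{N\times\kappa}$ and $V\in[-1,1]^{\kappa\times N}$. Round the entries of $U$ and $V$ towards zero, to multiples of $1/(8\kappa)$ and $1/(8\kappa B)$ respectively. Each entry of $UV$ changes by at most $1/4$, and each rounded entry has at most $17\kappa B$ possible values.
\end{proof}

\subsection{Lower Bound for Embeddings into the Simplex}

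The hard instances encode set membership. A related use of asymmetry, connecting divergences with partial match queries, appears in \cite{av}.

\begin{lemma}\label{hard}
Let $m\ge2$, $N\ge3m$ and $d>N$ be integers and let $D\ge1$. Put $R_0=(e^3m)^D$ and $E=m\ln(N/m)$. There is an $R_0$-bounded, $\frac1{2R_0+d}$-constrained set of at most $2N$ histograms of dimension $d$ whose $D$-embeddings all have dimension $\Omega(E/\ln(DE))$.
\end{lemma}
\begin{proof}
For $i\in[N]$ and an $m$-element set $S\subset[N]$, define vectors $p^i$ and $q^S$ as follows. The first has entry $1$ at $i$ and entry $1+1/R_0$ at $d$. The second has entries $1/m$ on $S$ and entry $1+m/R_0$ at $d$. All other entries are $1/R_0$. Every vector has sum $2+(d-1)/R_0$. Normalizing therefore gives histograms that are bounded and constrained as claimed, and multiplies all divergences by a common factor, which we ignore.

In the divergence from $p^i$ to $q^S$, each bin of $S\setminus\{i\}$ contributes at most $1/m$ and bin $d$ contributes at most $1$. Bin $i$ contributes $\ln m-1+1/m$ if $i\in S$, and $\ln R_0-1+1/R_0$ otherwise. So the divergence is at most $\ln m+1$ if $i\in S$, and lies in $[\ln R_0-1,\ln R_0+2]$ otherwise.

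Take all the $p^i$ together with $q^{S_1},\dots,q^{S_N}$. Suppose that for every choice of $S_1,\dots,S_N$ there is a $D$-embedding in dimension at most $k$. Form the matrix of divergences from the image of $p^i$ to the image of $q^{S_j}$, divided by the scale factor. It has rank at most $\kappa=k+1$ and entries at most $B=D(\ln R_0+2)=O(D^2\ln m)$. Its $(i,j)$ entry is at most $D(\ln m+1)\le\ln R_0-2$ if $i\in S_j$, and at least $\ln R_0-1$ otherwise. An approximation within $1/4$ thus determines all the sets. By Lemma~\ref{count},
\[
(17\kappa B)^{2\kappa N}\ge\binom Nm^N\ge e^{EN}.
\]
Hence either $\kappa>E$ or $\kappa\ge E/(2\ln(17EB))$. Since $E\ge m$, the claim follows.
\end{proof}

\begin{theorem}\label{lb}
For $n\ge8$, $R>1$, $D\ge1$ and $K=\min\{n,R^{1/D}\ln n\}$, we have $k(n,R,D)=\Omega(K/\ln^2(DK))$. Also $k(n,R,D)\ge\ln n/\ln(2D+1)-1$.
\end{theorem}
\begin{proof}
Normalize the $n$ vectors of length $n$ that have one entry $R$ and all other entries $1$. All ordered pairs have the same divergence. After a $D$-embedding and rescaling, the $n$ rows of the divergence matrix have $l_\infty$ norm at most $D$ and mutual $l_\infty$ distances at least $1$. They lie in a space of dimension at most $k+1$, so comparing volumes gives $n\le(2D+1)^{k+1}$. This is the second claim.

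Let $N=\lfloor n/2\rfloor$ and $m=\lfloor\min\{R^{1/D}/e^3,n/8\}\rfloor$. If $m<2$, then $K=O(\ln n)$ and the second claim implies the first. Otherwise Lemma~\ref{hard} applies, with $R_0\le R$ and $m\le E\le K$. If $m\le\sqrt N$, then $E=\Omega(m\ln n)=\Omega(K)$. If $m>\sqrt N$, then $\ln n=O(\ln K)$ and $E\ge m=\Omega(K/\ln K)$.
\end{proof}

\subsection{Lower Bound for Embeddings Away from the Boundary}

We next show that much more dimension is needed if the images must also have bounded ratios.

\begin{theorem}\label{boundary}
Let $D\ge1$ and $R=e^{3D+1}$. For every $n$ and every $R'\ge e$, there is an $R$-bounded set of $n+1$ histograms such that every $D$-embedding with an $R'$-bounded image has dimension at least $n$.
\end{theorem}
\begin{proof}
Choose positive numbers with $\delta_1$ sufficiently small and $\delta_{i+1}<\delta_i/(12n\ln R')$. Let $P=(\delta_1,\dots,\delta_n,1-\sum_i\delta_i)$. Obtain $Q_i$ from $P$ by lowering the $i$th entry to $\delta_i/R$ and moving the difference to the last bin. Then $KL(P,Q_i)\ge3D\delta_i$, while $KL(Q_i,P)\le\delta_i\phi(1/R,1)+\delta_i^2\le\delta_i$.

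Consider an embedding with scale factor $s$ in dimension $k<n$. Fix $i$, and let $(p_j)$ and $(q_j)$ be the images of $P$ and $Q_i$. Then
\[
\sum_j\phi(p_j,q_j)\ge3Ds\delta_i,\qquad\sum_j\phi(q_j,p_j)\le Ds\delta_i.
\]
Bins with $q_j\ge p_j/2$ satisfy $\phi(p_j,q_j)\le2\phi(q_j,p_j)$. So some bin with $q_j<p_j/2$ has $p_j\ln R'\ge\phi(p_j,q_j)\ge Ds\delta_i/n$. For this bin, (\ref{eq:phi}) gives $p_j/12\le\phi(q_j,p_j)\le Ds\delta_i$. Thus the image of $P$ has an entry in each of the $n$ disjoint intervals $[Ds\delta_i/(n\ln R'),\,12Ds\delta_i]$, which contradicts $k<n$.
\end{proof}

\noindent
\textbf{Interpreting the Lower Bounds}: The sets in Theorem~\ref{boundary} have $R^{1/D}\le e^4$, so Theorem~\ref{lb} asks only for logarithmic dimension. An embedding that matches Theorem~\ref{lb} must therefore produce likelihood ratios that are not bounded by any function of $n$, $R$ and $D$. The next section shows how to exploit such extreme entries.

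\section{The Nonnegative Factorization Technique}\label{technique}

A matrix indexed by a finite set $X$ has \emph{nonnegative rank} at most $k$ if it can be written as $\sum_{j=1}^ku_j(a)v_j(b)$ with $u_j,v_j\ge0$. Additive approximation by such matrices is studied in communication complexity \cite{kmsy}. Here we need relative approximation, with entries of arbitrarily different sizes.

\subsection{From Factorizations to Histograms}

\begin{lemma}\label{realize}
Let $\Pi$ have zero diagonal and nonnegative rank at most $k$. For $a\in X$, let $y(a)$ be a positive vector of length $k'$ and sum $1/2$. Then the matrix $\Pi(a,b)+\sum_i\phi(y_i(a),y_i(b))$ is a limit of divergence matrices of $(k+k'+1)$-dimensional histograms.
\end{lemma}
\begin{proof}
Each term $u(a)v(b)$ of $\Pi$ satisfies $u(a)v(a)=0$. Give it one bin, with entries
\[
x(a)=\left(u(a)/Y+Y^{-2}\right)e^{-Yv(a)}.
\]
As $Y\to\infty$ we have $Yx(a)\to u(a)$ and $Y^{-1}\ln x(a)\to-v(a)$. Hence $\phi(x(a),x(b))\to u(a)(v(b)-v(a))=u(a)v(b)$. Append $y(a)$, and add a last bin holding the remaining mass. That mass tends to $1/2$ for every $a$, so its contribution tends to zero.
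\end{proof}

Every nonnegative $n\times n$ matrix has nonnegative rank at most $n$. Taking $k'=1$ gives the following.

\begin{corollary}\label{trivial}
For every $D>1$, $k(n,R,D)\le n+2$.
\end{corollary}

The vectors $y(a)$ will carry a Euclidean component. As in \cite{akmvv}, we use that $\phi$ is nearly quadratic near the uniform vector. Bounded Fourier features \cite{rr} let us avoid rescaling.

\begin{lemma}\label{euclid}
Let $L$ be sufficiently large, and let $\Psi(a)$, $a\in X$, be $n\ge2$ vectors of Euclidean norm at most $1/L$. There are positive vectors $y(a)$ of length $O(L\log n)$ and sum $1/2$ with $\sum_i\phi(y_i(a),y_i(b))=(1+O(L^{-1/2}))\|\Psi(a)-\Psi(b)\|^2$.
\end{lemma}
\begin{proof}
Put $\tau=L^{-1/2}$ and take independent standard Gaussian vectors $g_1,\dots,g_k$. Use the $4k$ entries
\[
\frac1{8k}\left(1+\sqrt8\,\tau\cos\left(\ip{g_j}{\Psi(a)}/\tau+l\pi/2\right)\right),\qquad j\in[k],\ l=0,1,2,3,
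\]
which sum to $1/2$. Let $\Delta=\Psi(a)-\Psi(b)$. By (\ref{eq:phi}), the sum of the $\phi$ terms is $1+O(\tau)$ times the average over $j$ of $4\tau^2\sin^2(\ip{g_j}\Delta/2\tau)$. This variable lies between $0$ and $\ip{g_j}\Delta^2$, and its mean is $2\tau^2(1-e^{-\|\Delta\|^2/2\tau^2})=(1+O(1/L))\|\Delta\|^2$. For a suitable $k=O(L\log n)$, Bernstein's inequality for subexponential variables and a union bound finish the proof.
\end{proof}

\subsection{One-Sided Sampling}

To approximate an expectation of rank-one matrices by a sample, one usually takes a union bound over all rows and all columns. The next lemma pays only for the rows, because it refits the coefficients for each column. It is also important that entries of size $1/M$ need a number of samples nearly linear in $M$. The proof uses Maurey's sampling method \cite{pisier} at every magnitude, in the spirit of \cite{sfbl,hr}.

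\begin{lemma}\label{sample}
Let $F$ be a random vector in $[0,1]^N$ with independent copies $F_1,\dots,F_k$, where $k\ge3$. Let $0<\eta\le1/4$ and $H\ge\ln(2N)$. There is an event, determined by the copies and of probability at least $1-2e^{-H}$, on which the following holds. For every variable $G\in[0,1]$ jointly distributed with $F$, with $t=\E[GF]$, there are $\lambda_j\in[0,24/k]$ such that
\[
\Big\|t-\sum_j\lambda_jF_j\Big\|_\infty\le2\eta\|t\|_\infty+O\left(\frac{H\ln^2k}{\eta k}\right).
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $F$ and $\hat\mu$ the empirical law of the copies. Put $T=(8+2\ln k)/\eta$. A \emph{test of length $s$} is a set
\[
\Theta=\{f\in[0,1]^N:\ \Sigma(f)>T\},\qquad\Sigma(f)=\sum_{i=1}^s(\sigma_i-\eta)f(z_i),
\]
with $z_i\in[N]$ and $\sigma_i=\pm1$. There are at most $e^{sH}$ tests of length $s$. Chernoff's bound gives $\Pr[\hat\mu(\Theta)<\mu(\Theta)/2]\le e^{-k\mu(\Theta)/8}$. So, outside an event of probability $\sum_{s\ge1}e^{sH}e^{-2sH}\le2e^{-H}$, all tests satisfy
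\begin{equation}\label{eq:test}
\mu(\Theta)\le2\hat\mu(\Theta)+16sH/k.
\end{equation}

Assume this. Fix $y$ with $\|y\|_1=1$, and write $A(f)=\ip yf$ and $B(f)=\sum_z|y_z|f(z)$. For $\tau\in(0,1]$, draw a random test of length $s=\lceil2T/\tau\rceil\le3T/\tau$. Each $z_i$ is chosen independently with probabilities $|y_z|$, and $\sigma_i$ is the sign of $y_{z_i}$. We consider two kinds of vectors $f$.

Suppose $A(f)\le\tau/6$. For $x\in[0,1]$ and $\sigma=\pm1$ we have $e^{\eta(\sigma-\eta)x}\le1+\eta\sigma x$. Hence $\E e^{\eta\Sigma(f)}\le(1+\eta\tau/6)^s\le e^{\eta T/2}$, and $f\in\Theta$ with probability at most $e^{-\eta T/2}\le1/k$.

Suppose $A(f)-2\eta B(f)\ge\tau$. Then $\Sigma(f)$ has mean $\omega\ge s\tau+s\eta B(f)\ge2T$ and variance at most $2sB(f)\le2\omega/\eta$. By Chebyshev's inequality, $f\notin\Theta$ with probability at most $8/(\eta\omega)\le1/2$.

Averaging (\ref{eq:test}) over the random test now gives
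\[
\mu(A-2\eta B\ge\tau)\le4\hat\mu(A>\tau/6)+\frac4k+\frac{96TH}{\tau k}.
\]
Integrate this over $\tau\in[1/k,1]$, and bound the left side by $1$ for smaller $\tau$. We obtain
\[
\ip yt\le2\eta\,\E[GB(F)]+\E\big(A(F)-2\eta B(F)\big)_+
\le2\eta\|t\|_\infty+\frac{24}k\sum_j\ip y{F_j}_++O\left(\frac{TH\ln k}k\right).
\]
The middle term is the maximum of $\ip y\cdot$ on the convex set $\{\sum_j\lambda_jF_j:0\le\lambda_j\le24/k\}$. Since $y$ was an arbitrary $l_1$ unit vector, the separation theorem gives the claim.
\end{proof}

\subsection{Combining the Scales}

Let $X$ be a set of $n\ge2$ points in a Euclidean space, with distance $|a-b|$. A \emph{scale} is an integer power of two. Let $\Lambda$ vanish outside $[1,4]$ and be linear on $[1,2]$ and on $[2,4]$, with $\Lambda(1)=\Lambda(4)=0$ and $\Lambda(2)=1$. Then $\sum_r\Lambda(t/r)=1$ for $t>0$, where the sum is over all scales. Put $w(x)=\E\Lambda(x|\gamma|)$ for a standard Gaussian variable $\gamma$. The function $w$ is $O(1)$-Lipschitz in $\ln x$, and for $x>0$,
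\begin{equation}\label{eq:w}
\sum_rw(x/r)=1,\qquad0\le w(x)\le\min\{e^{-1/(2x^2)},\,4/x\}.
\end{equation}
For a matrix $\Pi$ on $X$, its part at scale $r$ is $W_r(a,b)=w(|a-b|/r)\Pi(a,b)$.

\begin{definition}[Samplable matrix]\label{samplable}
The matrix $\Pi$ is \emph{$(L,M)$-samplable} if the following hold.
\begin{enumerate}
\item[(a)] $0\le\Pi(a,b)\le L|a-b|^2$ for all $a,b$.
\item[(b)] Both $|\Pi(a,b)-\Pi(a',b)|$ and $|\Pi(b,a)-\Pi(b,a')|$ are at most $M|a-a'|\,(|a-b|+|a'-b|)$ for all $a,a',b$.
\item[(c)] For every scale $r$ there is a random triple $(u,v,g)$, where $u,v:X\to[0,1]$ and $g$ is a standard Gaussian vector, such that for all $a,b$,
\[
\big|Mr^2\,\E[u(a)v(b)]-W_r(a,b)\big|\le|a-b|^2/L^2,
\]
and $u(a)v(b)>0$ implies $|\ip g{a-b}|\ge r$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{glue}
Let $L$ be a sufficiently large integer, and suppose $L\le M$ and $M\log_2n\le2^{L/10}$. For every $(L,M)$-samplable $\Pi$ there is a matrix $\Pi'$ of nonnegative rank $O(ML^{19}\log n)$ with
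\[
|\Pi'(a,b)-\Pi(a,b)|=O(|a-b|^2/L)\qquad\mbox{for all }a,b\in X.
\]
In particular $\Pi'$ has zero diagonal.
\end{theorem}

The rest of this section proves the theorem. The number of relevant scales can be of order $n$, so they cannot be given separate terms. Following the measured descent method \cite{klmn}, we charge each scale to the growth of balls at that scale. As in \cite{gkl,abn}, the Local Lemma replaces a global union bound.

Put $C=2^L$. Any fixed power of $L$ multiplied by $M\log n$ is then at most $\sqrt C$. Conditions (a) and (b) and the properties of $w$ give three estimates.
\begin{enumerate}
\item[(W1)] If $|a-b|\le2r/L$ or $|a-b|\ge L^3r/2$, then $W_r(a,b)=O(|a-b|^2/L^2)$.
\item[(W2)] The sum of $W_r(a,b)$ over the scales with $|a-b|\notin[2r/C,Cr/2]$ is $O(L|a-b|^2/C)$.
\item[(W3)] Moving $a$ or $b$ within $X$ by at most $2|a-b|/C$ changes $W_r(a,b)$ by $O(M|a-b|^2/C)$.
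\end{enumerate}
Let $B(a,t)$ denote the closed ball in $X$, and define the growth
\[
h_r(a)=\log_2\frac{|B(a,C^4r)|}{|B(a,r/C^4)|}.
\]
Call $a$ \emph{heavy} at scale $r$ if $h_r(a)<1$. Two heavy points within distance $C^4r/2$ are in fact within distance $2r/C^4$. Otherwise their inner balls would be disjoint and contained in both outer balls, and each inner ball would be strictly larger than the other. We can therefore choose heavy points, called \emph{centers}, that are more than $C^4r/2$ apart and such that every heavy point is within $2r/C^4$ of a center. The \emph{core} of a center $c$ is $B(c,r/C^2)$. Let $X_r$ be the union of the cores at scale $r$. Points outside $X_r$ have $h_r\ge1$.

\begin{lemma}\label{light}
The matrix $\sum_r\mathbf 1[a,b\notin X_r]\,W_r(a,b)$ is within $O(|a-b|^2/L)$ of a matrix of nonnegative rank $O(ML^{19}\log n)$.
\end{lemma}
\begin{proof}
The \emph{level} of $a\notin X_r$ is the number $h\in\{1,2,4,\dots\}$ with $h\le h_r(a)<2h$. There are at most $L$ levels, each at most $\log_2n$. Fix $r$ and $h$. Consider the block of $W_r$ whose rows are the points of level $h$ and whose columns are the points of level at least $h$. The pairs not covered by such blocks are covered, once each, by the blocks of the transposed matrix with rows of level $h$ and columns of level at least $2h$. Definition~\ref{samplable} is invariant under transposition and the argument for these blocks is identical, so we treat only the first kind.

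\emph{Step 1: a net.} Let $Z$ be a maximal set of rows with mutual distances greater than $2r/C^4$. Let $z(a)$ be a point of $Z$ nearest to $a$. Any ball of radius $C^4r/4$ contains at most $4^h$ points of $Z$. Indeed, their inner balls are disjoint, and they all lie in the outer ball of the point whose inner ball is smallest.

\emph{Step 2: random clusters.} One \emph{sample} consists of the following independent choices for each $c\in Z$: a triple $(u_c,v_c,g_c)$ from (c), and an exponential variable $s_c$ of mean $C^2r$, capped at $C^3r$. A point $z\in Z$ joins the cluster of the $c$ that maximizes $s_c-|z-c|$, with ties broken in a fixed order. It is \emph{kept} if this value exceeds all the others by more than $Cr$. These are the clusters of \cite{mpx}, and they have the following properties.
\begin{itemize}
\item Clusters have radius at most $C^3r$, since the maximum is at least $s_z\ge0$.
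\item The outcome for $z$ depends only on the choices at points within $2C^3r$ of $z$.
\item Kept points of different clusters are more than $Cr$ apart, by the triangle inequality.
\item Each point is kept with probability at least $1-1/C-ne^{-C}\ge1-2/C$, by Lemma~\ref{shift}.
\end{itemize}

\emph{Step 3: good samples.} Fix $z_0\in Z$ and write $x_z=|z-z_0|/r$. Let $(u,v,g)$ be the triple of the cluster of $z_0$. Given the shifts, it has the law in (c). For the at most $4^h$ points $z\in Z$ with $x_z\le2C^3$, put
\[
F(z)=\frac{u(z)}{1+x_z^2}\,\mathbf 1[z\mbox{ and }z_0\mbox{ are kept and lie in the same cluster}].
\]
We also need a masked version $F^*$. It is the zero vector if some $z\in Z$ has $u(z)>0$ and $|\ip g{z-z_0}|<r/2$, and it equals $F$ otherwise.

Draw $k=\lceil MhL^{17}\rceil$ independent samples. Call $z_0$ \emph{good} if both of the following hold.
\begin{enumerate}
\item[(i)] The event of Lemma~\ref{sample}, with $\eta=L^{-11}$ and $H=10h$, holds for $F$ and for $F^*$.
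\item[(ii)] For every $z\in Z$ with $x_z\le2/L$, the number $N_z$ of samples with $|\ip g{z-z_0}|\ge r/2$ is at most $hL^{15}x_z^2$.
\end{enumerate}
Condition (ii) is trivial for $z=z_0$. For other $z$, a sample is counted with probability at most $e^{-1/(8x_z^2)}$, so
\[
\E e^{N_z/(16x_z^2)}\le\exp\big(ke^{-1/(16x_z^2)}\big)\le\exp\big(ke^{-L^2/64}\big)\le e.
\]
By Markov's inequality, $z_0$ fails to be good with probability at most $4e^{-10h}+4^he^{1-hL^{15}/16}\le5e^{-10h}$. This event depends only on choices at points within $4C^3r$ of $z_0$. By Step 1 it shares variables with at most $4^h$ such events. Lemma~\ref{lll} lets us fix samples for which every point of $Z$ is good.

\emph{Step 4: the rank-one pieces.} Let $b$ be a column and $z_0=z(b)$. If $|b-z_0|>L^3r$, put $\lambda_j(b)=0$ for all $j$. Otherwise apply Lemma~\ref{sample} with $G=v(b)$, to $F^*$ if $|b-z_0|\le r/L$ and to $F$ if not. Denote the resulting sampled vectors by $F_j$, the target by $t$ and the coefficients by $\lambda_j(b)$. We may take $\lambda_j(b)=0$ whenever $F_j=0$.

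For sample $j$ and cluster $c$, let $S$ consist of the rows and columns $a$ such that $|a-z(a)|\le L^3r$ and $z(a)$ is kept in that cluster. The \emph{piece} with \emph{support} $S$ is the product of the function $r\,u_c(z(a))$ on the rows in $S$ and the function $Mr\lambda_j(b)$ on the columns in $S$. Both functions are zero elsewhere, and both are at most $r$. Supports have diameter at most $3C^3r$, and different supports of one sample are at least $Cr/2$ apart.

\emph{Step 5: accuracy.} Let $\widehat W$ be the sum of the pieces of the block. We claim that
\begin{equation}\label{eq:block}
|\widehat W(a,b)-W_r(a,b)|=O(|a-b|^2/L^2)
\end{equation}
for every row $a$ and column $b$, and that $\widehat W(a,b)=0$ unless $r/C\le|a-b|\le C^4r$.

Let $z=z(a)$ and $z_0=z(b)$. Then $|a-z|\le2r/C^4$, $|b-z_0|\le|z-b|$ and $|z-z_0|\le2|z-b|$. If $|b-z_0|>L^3r$ or $x_z>2C^3$, then $\widehat W(a,b)=0$ and (W1) gives (\ref{eq:block}). This covers all pairs with $|a-b|>C^4r$. In the remaining cases,
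\[
\widehat W(a,b)=Mr^2(1+x_z^2)\sum_j\lambda_j(b)F_j(z).
\]

Suppose first that $|z-b|<r/L$. Then the masked version was used, so $F_j(z)>0$ only for samples counted by $N_z$. By (ii),
\[
\widehat W(a,b)\le24Mr^2N_z/k\le24|z-z_0|^2/L^2.
\]
If $|a-b|\ge r/C$, this is $O(|a-b|^2/L^2)$. If $|a-b|<r/C$, then $x_z\le4/C$, so $N_z<1$ and $\widehat W(a,b)=0$. Together with (W1) this proves the claim in this case.

Suppose now that $|z-b|\ge r/L$. We first show that
\begin{equation}\label{eq:t}
Mr^2(1+x_z^2)\,t(z)=W_r(z,b)+O(|z-b|^2/L^2).
\end{equation}
The left side lies between $0$ and $Mr^2\E[u(z)v(b)]$. If $x_z>C$, then (c) and (W1) give (\ref{eq:t}). If $x_z\le C$, then $z$ and $z_0$ are kept in the same cluster with probability at least $1-4/C$. Moreover, by (c), the mask can erase a sample with $v(b)>0$ only if $|\ip g{b-z_0}|>r/2$. When the mask is in use, this has probability at most $e^{-L^2/8}\le1/C$. So the left side is within $5Mr^2/C$ of $Mr^2\E[u(z)v(b)]$, and (\ref{eq:t}) follows from (c).

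Every coordinate $z'$ of $t$ has $|z'-b|^2\le2L^6(1+x_{z'}^2)r^2$. By (a) and (c), this gives $\|t\|_\infty\le4L^7/M$. Since $\ln k\le L$, the error in Lemma~\ref{sample} is $O(1/(ML^4))$. It contributes $O((r^2+|z-z_0|^2)/L^4)=O(|z-b|^2/L^2)$ to $\widehat W(a,b)$. Combining this with (\ref{eq:t}) and (W3) proves the claim.

A given pair has $r/C\le|a-b|\le C^4r$ for only $O(L)$ scales, and (W2) handles the others. So the sum of all pieces of all blocks has error $O(|a-b|^2/L)$. Only finitely many pieces are nonzero, and we discard the rest.

\emph{Step 6: merging pieces.} For a support $S$ at scale $r$, let $S^+=\bigcup_{a\in S}B(a,C^4r)$. Put two pieces in the same class if they agree in all of
\[
h,\qquad j,\qquad\log_2r\bmod12L,\qquad\lfloor h^{-1}\log_2|S^+|\rfloor.
\]
The number of classes is $\sum_hO(MhL^{17}\cdot L\cdot h^{-1}\log n)=O(ML^{19}\log n)$.

We claim that the supports $S,S'$ of two pieces in one class, at scales $r\le r'$, are at least $\frac C2\sqrt{rr'}$ apart. For $r=r'$ this was noted in Step 4. Otherwise $r\le r'/C^{12}$. If some $a'\in S'$ were within $C\sqrt{rr'}\le r'/C^5$ of $S$, then $S^+\subset B(a',r'/C^4)$. Since $h_{r'}(a')\ge h$, this would give $|S^+|\le2^{-h}|S'^+|$, which is impossible within a class.

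Replace the pieces $u_S(a)v_S(b)$ of each class by the single term $(\sum_Su_S(a))(\sum_Sv_S(b))$. The supports are disjoint, so this adds at most one cross term to each entry, of size at most $rr'\le4|a-b|^2/C^2$. Over all classes the added error is $O(|a-b|^2/C)$.
\end{proof}

A point can lie in cores at very many scales, and these scales cannot be charged to growth. However, a core looks like a single point from outside, which allows a different construction.

\begin{lemma}\label{heavy}
The matrix $\sum_r\mathbf 1[a\in X_r]\,W_r(a,b)$ is within $O(|a-b|^2/L)$ of a matrix of nonnegative rank $O(L^6\log n)$.
\end{lemma}
\begin{proof}
An \emph{item} is a pair $I=(c,r)$, where $c$ is a center at scale $r$. Let $v_I(b)=W_r(c,b)$ if $r/C\le|c-b|\le Cr$, and $v_I(b)=0$ otherwise. Discard the items with $v_I=0$, which leaves finitely many. By (W2), and by (W3) applied at $O(L)$ scales, the matrix in the statement is within $O(|a-b|^2/L)$ of
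\[
T(a,b)=\sum_I\mathbf 1[a\mbox{ is in the core of }I]\,v_I(b).
\]
In particular $T(a,b)=O(L|a-b|^2)$. Define the ring, the thick ring and the ball of $I$ by
\[
A_I=B(c,C^2r)\setminus B(c,r/C^2),\qquad A_I^+=B(c,C^3r)\setminus B(c,r/C^3),\qquad B_I=B(c,C^4r).
\]
Since $c$ is heavy and $v_I\ne0$, we have $0<|A_I^+|<|B_I|/2$. Let $h\in\{1,2,4,\dots\}$ satisfy $h\le\log_2(|B_I|/|A_I^+|)<2h$. Group the items into classes according to $h$, $\log_2r\bmod12L$ and $\lfloor h^{-1}\log_2|B_I|\rfloor$.

Fix a class. The sizes of its balls differ by factors less than $2^h$. For two of its items at the same scale, the sets $B(c,C^3r)$ are disjoint. For items $I=(c,r)$ and $I'=(c',r')$ with $r<r'$, the ball $B_I$ has diameter at most $2r'/C^8$. This has three consequences.
\begin{itemize}
\item $B_I$ misses $A_{I'}$. Otherwise $B_I\subset A_{I'}^+$, and so $|B_I|\le2^{-h}|B_{I'}|$. In particular the rings of the class are disjoint.
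\item If $A_I^+$ meets $A_{I'}^+$, then $B_I\subset B_{I'}\setminus B(c',r'/C^4)$, and so $|B_I|<|B_{I'}|/2$. Hence a point lies in at most $h$ thick rings of the class.
\item Fewer than $16^h$ rings of the class meet the core of a given item $I'$. Indeed, by the first point such a ring $A_I$ has smaller scale. Then $A_I^+\subset B_{I'}$ and $|A_I^+|>8^{-h}|B_{I'}|$, so by the second point there are at most $h8^h$ of them.
\end{itemize}

There are $16^h$ words of length $s=48hL^2$ over $2L^2$ letters such that any two agree in at most $s/L^2$ places. Random words suffice, because a given pair fails with probability at most $e^{-s/(6L^2)}=e^{-8h}$. Regard a word as a set of $s$ (position, letter) pairs. Process the items in order of increasing scale, and give each a word different from the words of all items whose rings meet its core. For each of the $96hL^4$ (position, letter) pairs $j$, define
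\[
U_j(a)=\mathbf 1[a\notin A_I\mbox{ for all }I\mbox{ whose word contains }j],\qquad
V_j(b)=\frac1s\sum_{I:\ j\in\mathrm{word}(I)}v_I(b).
\]
Then $\sum_jU_j(a)V_j(b)=\sum_If_I(a)v_I(b)$, where $f_I(a)\in[0,1]$ is the average of $U_j(a)$ over the word of $I$. We have $f_I=0$ on $A_I$. We also have $f_I\ge1-L^{-2}$ on the core of $I$, since a point lies in at most one ring of the class.

Now sum over all classes and compare with $T$. Items with $a$ in their core give a total error of at most $T(a,b)/L^2=O(|a-b|^2/L)$. Items with $a$ in their ring give no error. Any other item with $v_I(b)>0$ has $|a-b|\ge C^2r/2$ and $v_I(b)\le LC^2r^2$. There is at most one such item per scale, so together they give $O(L|a-b|^2/C^2)$. The number of terms is $\sum_hO(L\cdot h^{-1}\log n\cdot hL^4)=O(L^6\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{glue}]
We have $\Pi=\sum_rW_r$. Add the matrices given by Lemma~\ref{light}, by Lemma~\ref{heavy}, and by the transposed form of Lemma~\ref{heavy}. Only the scales with both $a,b\in X_r$ are counted twice. At such a scale $|a-b|\le2r/C^2$ or $|a-b|\ge C^4r/4$, so (W2) bounds the excess.
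\end{proof}

\section{An Embedding for the Kullback-Leibler Divergence}\label{embedding}

We now prove the upper bound, in a form that needs no scale factor.

\begin{theorem}\label{ub}
Let $n\ge8$, $R\ge1$, $D\ge1$, $0<\epsilon<1$ and $K_0=R^{1/D}\ln n$. Every $R$-bounded set of at most $n$ histograms has a map $P\mapsto P'$ into dimension $K_0\,(2\epsilon^{-1}\ln K_0)^{O(1)}$ such that, for all ordered pairs,
\[
\frac{1-\epsilon}D\,KL(P,Q)\le KL(P',Q')\le(1+\epsilon)\,KL(P,Q).
\]
\end{theorem}

Throughout the proof we use the parameters
\[
L=\lceil c_1(\epsilon^{-2}+\ln K_0)\rceil,\qquad m=L^2R^{1/D},
\]
where $c_1$ is a large absolute constant. Increasing $c_1$ makes $\ln(mL\ln n)/L$ as small as we wish. We identify $P$ with the Euclidean point $\sqrt P=(\sqrt{p_i})_i$, and write $\delta(P,Q)=\|\sqrt P-\sqrt Q\|$.

\subsection{Splitting the Divergence}

The factor $D$ is spent entirely on truncating likelihood ratios at $m$. Define
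\[
\phi_m(p,q)=\phi\big(\max\{p,q/m\},\max\{q,p/m\}\big),\qquad KL_m(P,Q)=\sum_i\phi_m(p_i,q_i).
\]
By homogeneity, $\phi_m$ is described by the two functions $f_1(t)=\phi_m(1,t)$ and $f_2(t)=\phi_m(t,1)$ on $(0,1]$. Both are nonincreasing, constant on $(0,1/m]$ and $O(1)$-Lipschitz in $\ln t$.

\begin{lemma}\label{trunc}
For all histograms, $\delta^2/2\le KL_m\le O(\ln m)\,\delta^2$. On an $R$-bounded set, $KL_m\le KL\le(1+O(1/L))\,D\cdot KL_m$.
\end{lemma}
\begin{proof}
By (\ref{eq:phi}), $f_i(t)\ge(1-\sqrt t)^2$ for $t\ge1/m$, and in particular $f_i(1/m)\ge(1-1/L)^2$. Also $f_i(t)=O((1-\sqrt t)^2)$ for $t\ge1/4$, and $f_i\le\ln m$ everywhere. This proves the first claim.

Truncation only decreases $\phi$, and it matters only for ratios $t\in[1/R,1/m]$. For these, $\phi(1,t)\le\ln R\le D(\ln m-1)\le Df_1(t)$ and $\phi(t,1)\le1\le(1+O(1/L))f_2(t)$.
\end{proof}

We next remove a Euclidean term that accounts for the ratios very close to $1$. It is built from complex powers, as in \cite{ft}. Let $\zeta=\frac12+\mathrm iL$ and
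\[
H(p,q)=\frac{|p^\zeta-q^\zeta|^2}{2|\zeta|^2}.
\]
This function is symmetric and homogeneous of degree one. For $i=1,2$, define the remainder
\[
b_i(t)=\big(f_i(t)-H(1,t)\big)_+\cdot\min\big\{1,(L^2(1-t)-1)_+\big\}\qquad(1/m\le t\le1).
\]
Extend it by $b_i(1/m)$ for $t<1/m$ and by zero for $t>1$. Then $0\le b_i\le L$, and $b_i(t)=0$ for $t\ge1-L^{-2}$. Each $b_i$ is $O(1)$-Lipschitz in $\ln t$. Indeed, its first factor is, and where the second factor varies it has slope $O(L^2)$ while the first is $O(L^{-4})$. Finally, let
\[
\psi(t)=(1-L^5|\ln t|)_+,\qquad c_0=\int_0^\infty\psi(1/\theta)^3\,d\theta=\Theta(L^{-5}),\qquad
\pi_i(p,q)=\frac1{c_0}\int_0^\infty\psi(p/\theta)^3\,b_i(q/\theta)\,d\theta.
\]
The functions $\psi$ and $b_i$ have disjoint supports.

\begin{lemma}\label{split}
For all $p,q>0$, $\ H(p,q)+\pi_1(p,q)+\pi_2(q,p)=(1+O(1/L))\,\phi_m(p,q)$.
\end{lemma}
\begin{proof}
Let $t\le1$. Integrating the derivative of $t^\zeta$ gives $H(1,t)\le2(1-\sqrt t)^2$. Also $H(1,t)\le2/L^2$. Use the first bound when $1-t\le3/L$ and the second otherwise. With (\ref{eq:phi}) they give $H(1,t)\le(1+O(1/L))f_i(t)$. When $1-t\le2/L^2$, expanding $t^\zeta$ gives $H(1,t)=(1+O(1/L))(1-t)^2/2=(1+O(1/L))f_i(t)$. It follows that, for all $t\le1$,
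\[
H(1,t)+b_i(t)=(1+O(1/L))f_i(t).
\]
The function $\pi_i$ is homogeneous of degree one, and $\pi_i(1,t)$ is an average of $b_i$ over points within $L^{-5}$ of $t$ on the logarithmic scale. If $t\ge1-L^{-2}/2$, both $\pi_i(1,t)$ and $b_i(t)$ vanish. Otherwise they differ by $O(L^{-5})$, while $f_i(t)=\Omega(L^{-4})$. So the last display also holds with $\pi_i(1,t)$ in place of $b_i(t)$.

For $p\ge q$, apply it with $i=1$ and $t=q/p$, noting that $\pi_2(q,p)=0$. For $p\le q$, apply it with $i=2$ and $t=p/q$, noting that $\pi_1(p,q)=0$.
\end{proof}

\subsection{Sampling at a Single Scale}

The terms $\pi_i$ count the bins in which two histograms differ by a noticeable ratio. We detect such a bin as a jump in a Poisson sum. Centering the sum suppresses the many bins in which the histograms differ only slightly.

Let $I$ be the indicator function of $[0,1]$. Let $\Phi_2=I*I$ and $\Phi_1=\Phi_2*\Phi_2$, where $*$ is convolution. Extend all three functions from $[-1,4)$ with period $5$. On $[-1,1]$ we have $\Phi_1(s)=s_+^3/6$ and $\Phi_2(s)=s_+$.

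\begin{lemma}\label{poisson}
Let $\Xi$ be a Poisson process with finite intensity measure $\nu$, and let $y=(y_1,y_2)$ be a function with values in $[-1,1]^2$. Put $S=\sum_{e\in\Xi}y(e)-\int y\,d\nu$ and $\sigma_i^2=\int y_i^2\,d\nu$. Then
\[
\E[\Phi_1(S_1)\Phi_2(S_2)]=\int\Phi_1(y_1)\Phi_2(y_2)\,d\nu+O\big(\sigma_1^2\min\{1,\sigma_1+\sigma_2\}\big).
\]
\end{lemma}
\begin{proof}
We have $\E S_i^2=\sigma_i^2$, $\Phi_1(s)=O(s^2)$ and $0\le\Phi_2\le1$. So the expectation and the integral are both $O(\sigma_1^2)$, and we may assume $\sigma_1+\sigma_2\le1$.

The function $G(s)=\Phi_1(s)/s$ has a Lipschitz derivative, and $G(0)=G'(0)=0$. Let $\Gamma(s)=G(s_1)\Phi_2(s_2)$. By Lemma~\ref{mecke}, $\E[S_1\Gamma(S)]=\int y_1\E[\Gamma(S+y)-\Gamma(S)]\,d\nu$. The error to be bounded is therefore $\int y_1\E[\Gamma(S+y)-\Gamma(S)-\Gamma(y)]\,d\nu$. The expression in brackets equals
\begin{multline*}
[G(S_1+y_1)-G(S_1)-G(y_1)]\,\Phi_2(S_2+y_2)\\
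+G(S_1)[\Phi_2(S_2+y_2)-\Phi_2(S_2)]+G(y_1)[\Phi_2(S_2+y_2)-\Phi_2(y_2)].
\end{multline*}
Since $\Phi_2$ is Lipschitz, this is $O(|S_1||y_1|+S_1^2|y_2|+|y_1||S_2|)$. By the Cauchy-Schwarz inequality the error is $O(\sigma_1^3+\sigma_1^3\sigma_2+\sigma_1^2\sigma_2)$.
\end{proof}

\begin{lemma}\label{estimator}
For $\pi\in\{\pi_1,\pi_2\}$, the matrix $\Pi(P,Q)=\sum_i\pi(p_i,q_i)$ is $(L,M)$-samplable, with $M=\Theta(mL^{76})$.
\end{lemma}
\begin{proof}
Set $M=300\,mL^{71}/c_0$. Condition (a) follows from Lemmas~\ref{trunc} and~\ref{split}, because $\ln m$ is a sufficiently small fraction of $L$.

Let $\chi$ be the relevant function $b_1$ or $b_2$, divided by $L$. For a pair $P,Q$ with $\delta=\delta(P,Q)$, define on $[d]\times(0,m]$ the functions
\[
y_1(i,\theta)=\psi(p_i/\theta)-\psi(q_i/\theta),\qquad y_2(i,\theta)=\chi(q_i/\theta)-\chi(p_i/\theta).
\]
Integrals and norms below refer to counting measure times Lebesgue measure. Since $\psi$ and $\chi$ have disjoint supports, $(y_1)_+^3(y_2)_+=\psi(p_i/\theta)^3\chi(q_i/\theta)$. Hence
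\begin{equation}\label{eq:Pi}
\Pi(P,Q)=\frac L{c_0}\int(y_1)_+^3(y_2)_+.
\end{equation}
Suppose a function $f$ with values in $[0,1]$ is constant on $(0,t_0]$ and $\ell$-Lipschitz in $\ln t$, where $\ell\ge1$. Then
\[
\int_0^\infty\big(f(p/\theta)-f(q/\theta)\big)^2d\theta\le\frac{\max\{p,q\}}{t_0}\,\ell^2\min\{1,\ln^2(p/q)\}=O\Big(\frac{\ell^2}{t_0}\Big)(\sqrt p-\sqrt q)^2.
\]
Applying this to $\psi$ and $\chi$ gives
\begin{equation}\label{eq:var}
\|y_1\|_2^2=O(L^{10}\delta^2),\qquad\|y_2\|_2^2=O(m\delta^2).
\end{equation}

For condition (b), note that the gradient of $(y_1)_+^3(y_2)_+$ on $[-1,1]^2$ is $O(|y|)$. Suppose changing one histogram replaces $y$ by $y'$. Then $\Pi$ changes by $O(L^6)(\|y\|_2+\|y'\|_2)\|y-y'\|_2$. The bounds (\ref{eq:var}) also apply to $y-y'$, with the distance between the old and the new histogram. This gives (b) with constant $O(mL^{16})\le M$.

For condition (c), fix a scale $r$. Let $\Xi$ be a Poisson process on $[d]\times(0,m]$ with constant density $\rho=1/(mL^{50}r^2)$. Let $A(P)$ and $B(P)$ be the sums of $\psi(p_i/\theta)$ and of $\chi(p_i/\theta)$ over $(i,\theta)\in\Xi$, each with its mean subtracted. With independent uniform $\xi_1,\xi_2\in[0,5)$, put
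\[
u'(P)=\Phi_2(A(P)+\xi_1)\,I(-B(P)-\xi_2),\qquad v'(Q)=\Phi_2(-A(Q)-\xi_1)\,I(B(Q)+\xi_2).
\]
Averaging $u'(P)v'(Q)$ over $\xi_1,\xi_2$ gives $\Phi_1(S_1)\Phi_2(S_2)/25$, where $S_1=A(P)-A(Q)$ and $S_2=B(Q)-B(P)$. These are the centered sums of $y_1$ and $y_2$. By (\ref{eq:var}), $\sigma_1^2=O(\rho L^{10}\delta^2)$ and $\sigma_1+\sigma_2=O(L^{-20}\delta/r)$. Lemma~\ref{poisson} and (\ref{eq:Pi}) now give
\begin{equation}\label{eq:first}
\frac{150L}{\rho c_0}\,\E[u'(P)v'(Q)]=\Pi(P,Q)+O\big(L^{16}\delta^2\min\{1,L^{-20}\delta/r\}\big).
\end{equation}

It remains to insert the weight $w$. Let $J=L^{20}$. Independently of the above, take a standard Gaussian vector $g$ and a uniform $\xi\in[0,J)$. Put $\omega(P)=(\ip g{\sqrt P}/r+\xi)\bmod J$, and
\[
u''(P)=\mathbf 1[\omega(P)\in[0,1]],\qquad v''(Q)=\mathbf 1[\omega(Q)\in[2,3]]+\tfrac12\mathbf 1[\omega(Q)\in(3,4]].
\]
Let $t=\ip g{\sqrt Q-\sqrt P}/r$. The product $u''(P)v''(Q)$ is positive only if $|t|\ge1$, and its average over $\xi$ is $\sum_{l\in\mathbb Z}\Lambda(t-lJ)$. The term $l=0$ has expectation $w(\delta/r)/2$. For $l\ne0$ and $P\neq Q$, the expectation is at most $3/2$ times the density of $t$ at $|l|J/2$. That density decreases on $[0,\infty)$, so these terms sum to $O(1/J)$. Thus
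\begin{equation}\label{eq:second}
2J\,\E[u''(P)v''(Q)]=w(\delta/r)+O(L^{-20}).
\end{equation}
Take $u=u'u''$ and $v=v'v''$. Multiply (\ref{eq:first}) by (\ref{eq:second}), and use $w(x)\le4/x$. This gives $Mr^2\E[u(P)v(Q)]=w(\delta/r)\Pi(P,Q)+O(\delta^2/L^4)$, which proves (c).
\end{proof}

\subsection{The Trade-off between Dimension and Distortion}

\begin{proof}[Proof of Theorem~\ref{ub}]
We may assume that the set has at least two members. For large $c_1$ we have $M\log_2n\le2^{L/10}$. Apply Theorem~\ref{glue} to the two matrices of Lemma~\ref{estimator}, transpose the second result, and add. We obtain a matrix with zero diagonal and nonnegative rank $O(mL^{95}\log n)$ that is within $O(\delta^2/L)$ of $\sum_i(\pi_1(p_i,q_i)+\pi_2(q_i,p_i))$.

Next, $\sum_iH(p_i,q_i)=\|\Psi(P)-\Psi(Q)\|^2$ for the vectors $\Psi(P)=(p_i^\zeta/(\sqrt2|\zeta|))_i\in\mathbb C^d=\mathbb R^{2d}$. They have norm at most $1/L$, so Lemma~\ref{euclid} applies. Combine the two parts by Lemma~\ref{realize}. By Lemma~\ref{split} and the bound $\delta^2\le2KL_m$, we get histograms with
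\[
KL(P',Q')=(1+O(L^{-1/2}))\,KL_m(P,Q)
\]
in dimension $O(mL^{95}\log n)=O(K_0L^{97})$. Lemma~\ref{trunc} and the choice of $L$ complete the proof.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $c$ such that (\ref{eq:main}) holds for all $n\ge8$, $R>1$ and $D>1$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{lb}. If $K=n$, the upper bound follows from Corollary~\ref{trivial}. Otherwise let $\epsilon=\min\{1,D-1\}/(10\ln K)$ and $D'=D(1-\epsilon)/(1+\epsilon)$. Since $D/D'\le1+3\epsilon\le D$, we have $D'\ge1$ and $R^{1/D'}\le R^{1/D}K^{3\epsilon}\le2R^{1/D}$. Theorem~\ref{ub}, applied with $D'$ and $\epsilon$, gives a $D$-embedding of the required dimension.
\end{proof}

The same exponent governs the constrained histograms of \cite{bkp}.

\begin{corollary}
Fix $D>1$, and let $n\ge8$ and $\beta\le1/(2d)$. The least dimension in which every $\beta$-constrained set of at most $n$ histograms of dimension $d$ has a $D$-embedding is $\min\{n,d,\beta^{-1/D}\}$, up to factors polynomial in $\log n$.
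\end{corollary}
\begin{proof}
For the upper bound, use either the identity map or Theorem~\ref{main} with $R=1/\beta$. For the lower bound, let $N=\min\{\lfloor n/2\rfloor,d-1\}$ and $m=\lfloor\min\{(4\beta)^{-1/D}/e^3,N/3\}\rfloor$. If $m<2$, the claimed minimum is $O(1)$. Otherwise Lemma~\ref{hard} applies, with $2R_0+d\le1/\beta$ and $m\le E\le n$.
\end{proof}

For example, suppose all entries are at least $1/(2d)$ and $d\le n\le d^{O(1)}$. Then the dimension needed for a fixed distortion $D>1$ is $d^{1/D+o(1)}$.

\section{Conclusions}\label{conclude}

We have shown that the Kullback-Leibler divergence admits dimensionality reduction within the probability simplex. For fixed distortion $D>1$, the dimension needed is $K=\min\{n,R^{1/D}\ln n\}$ up to factors polynomial in $\log K$. The obstruction is the encoding of set membership by large likelihood ratios. Once the ratios are bounded, asymmetry and the failure of the triangle inequality cost very little, provided the images may approach the boundary of the simplex.

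Some questions remain. The exponent of $\log K$ in our upper bound is large, and we have not tried to reduce it. For fixed $R$ and $D$ our bounds are $\Omega(\log n)$ and $\log n\cdot(\log\log n)^{O(1)}$, and we do not know whether $O(\log n)$ suffices. Our embedding also depends on the whole point set, and we make no claim about the time needed to find it. For retrieval applications it would be valuable to have an efficient version that also handles queries not known in advance.

\end{document}
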